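# HIDDEN TRANSITION-POINTS IN PARAMETRIC CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the optimal value function of a rational convex quadratic program with one right-hand side parameter can be computed exactly in time polynomial in the size of the data and the number of its quadratic pieces. The answer is negative unless P = NP, although it is positive for linear programming. The cause is that the tripartition can change inside a piece, contrary to a theorem of Berkelaar, Jansen, Roos and Terlaky. With $n$ variables a piece contains at most $\binom{n}{\lfloor n/2\rfloor}$ open intervals of constant tripartition, and for even $n\ge4$ it can contain $2^{n/2-1}$. Recognizing a single parabola is coNP-complete, both for Hessians of rank one and for the basic mean–variance model with positive definite covariance matrix and arbitrarily small correlations. In the basic mean–variance model, frontiers with at most four pieces can be computed in polynomial time, whereas frontiers with at most five cannot unless NP = RP. Finally, unless NP ⊆ P/poly, the hidden changes cannot always be removed by a reformulation with polynomially many variables, even one with real data.

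**Key words:** Parametric Quadratic Programming, Optimal Value Function, Tripartitions, Output-Polynomial Algorithms, Efficient Frontier.

## 1 Introduction

The optimal value of a convex quadratic programming (CQP) problem is a piecewise quadratic function of a right-hand side parameter. Since Markowitz [11], the standard way to compute it has been to follow the optimal solutions from one corner to the next. Berkelaar et al. [3] gave a version of this method that needs no nondegeneracy assumption. Their algorithm visits the *transition-points*, where the tripartition of the variables changes, and spends polynomial time on each.

There can be exponentially many such points, as shown by Murty [13] for linear programming (LP) and by Gärtner et al. [7] and Mairal and Yu [10] for quadratic models. So one should ask for an *output-polynomial* algorithm, whose running time is polynomial in the size of the data and the number of pieces of the function. In LP the optimal partition changes only at the breakpoints, and such an algorithm exists (Adler and Monteiro [1]). Theorem 3.7 of [3] asserts that every transition-point in CQP is a point where the first or second derivative fails to exist. This would make the algorithm of [3] output-polynomial as well. However, the assertion fails already for two variables. We therefore ask how many transition-points one parabola can hide, and whether a better algorithm or a better formulation can avoid them.

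Several related problems are known to be NP-hard. These include deciding whether a parametric flow ever uses a given arc (Disser and Skutella [5]) and computing the Lipschitz constant of the solution of a one-parameter CQP (Li et al. [9]). Another is quadratic programming with one negative eigenvalue, which amounts to testing whether an optimal value function stays above a parabola; see Pardalos and Vavasis [14] and, on the simplex, Chen and Xia [4]. These results do not exclude an output-polynomial algorithm. Indeed, [5] and [14] concern value functions of LP problems.

We show that the largest number of transition-points inside one piece is exponential, and that no output-polynomial algorithm exists unless P = NP. This holds as soon as the Hessian has rank one. It also holds for mean–variance models with only the budget, return and nonnegativity constraints. For these we locate the threshold exactly: four pieces are easy, and five are hard unless NP = RP. We then show that, unless NP ⊆ P/poly, certain frontiers have superpolynomially many hidden transition-points in *every* formulation with polynomially many variables.

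Our constructions use several known devices. Fearnley et al. [6] simulate circuits by quadratic functions with geometrically decreasing weights, and [19] observes that these functions are strictly convex once the inputs are fixed. Reading a binary string off one parameter with the tent map appears in [9]. The rank-one proof combines an identity of Yarotsky [18] with a polytope of the kind used in [14] and by Matsui [12]. Our treatment of real data adapts the rounding idea of Rothvoß [15].

Section 2 contains the definitions and the counterexample. General CQP problems are treated in Section 3, and mean–variance models and reformulations in Section 4.

## 2 Problem description

We consider

$$(\mathrm{QP}_\lambda)\qquad \phi(\lambda)=\min_x\{\,f(x)\ :\ Ax=b+\lambda\Delta b,\ x\ge0\,\},\qquad f(x)=c^Tx+\tfrac12x^TQx,$$

with $x\in\mathbb R^n$ and $Q$ symmetric positive semidefinite. A triple $(x,y,s)$ is optimal if

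$$Ax=b+\lambda\Delta b,\qquad A^Ty+s-Qx=c,\qquad x,s\ge0,\qquad x^Ts=0 .$$

Let $\Lambda$ be the interval on which such triples exist. The set $\mathcal B_\lambda$ consists of the indices with $x_i>0$ in some optimal triple, and $\mathcal N_\lambda$ of those with $s_i>0$ in some optimal triple. With the set $\mathcal T_\lambda$ of remaining indices they form the *tripartition*. We fix a maximal complementary solution $(x^\lambda,y^\lambda,s^\lambda)$, so that $x^\lambda$ and $s^\lambda$ have supports $\mathcal B_\lambda$ and $\mathcal N_\lambda$.

A *transition-point* is an interior point of $\Lambda$ at which the tripartition is not locally constant. These points cut the interior of $\Lambda$ into open *curvilinearity intervals*. We use four facts from [3], none of which depends on Theorem 3.7 of that paper.

* **(F1)** For fixed $\lambda$, all optimal solutions give the same vector $Qx$ [3, Lemma 2.1].
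* **(F2)** The parameter values with a given tripartition form an interval, on which $\phi$ is quadratic. The function $\phi$ is convex and continuous [3, Lemma 3.1, Theorem 3.3].
* **(F3)** In the interior of $\Lambda$, the left and right derivatives of $\phi$ are the minimum and maximum of $\Delta b^Ty$ over the optimal triples [3, Lemma 3.5].
* **(F4)** Each transition-point is the optimal value of an LP problem of polynomial size formed from the data [3, Lemma 3.10].

By a *piece* we mean a maximal interval of positive length on which $\phi$ is one polynomial of degree at most two. A common endpoint of two pieces is a *knot*. Every knot is a transition-point by (F2). A transition-point that is not a knot is called *hidden*.

Put $L=(Q/2)^{1/2}$, $p(\lambda)=Lx^\lambda$ and $g(\lambda)=\Delta b^Ty^\lambda$. By (F1), $p(\lambda)$ does not depend on the choice of $x^\lambda$.

**Lemma 2.1** *Let $\mu\in\Lambda$ and $Ax=b+\lambda\Delta b$, where $x$ need not be nonnegative. Then*

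$$f(x)=\phi(\mu)+g(\mu)(\lambda-\mu)+(s^\mu)^Tx+\|Lx-p(\mu)\|^2. \tag{1}$$

*Moreover, $g(\mu)$ is a subgradient of $\phi$ at $\mu$, the map $p$ is continuous, and on each curvilinearity interval $p$ is affine with $\|p'\|^2=\phi''/2$.*

**Proof:** Expand $f$ around $x^\mu$, and use $c+Qx^\mu=A^Ty^\mu+s^\mu$ and $(s^\mu)^Tx^\mu=0$. This gives (1). Taking $x=x^\lambda$ we get

$$\|p(\lambda)-p(\mu)\|^2\le\phi(\lambda)-\phi(\mu)-g(\mu)(\lambda-\mu), \tag{2}$$

which proves the next two claims. Within a curvilinearity interval, convex combinations of optimal triples are complementary and hence optimal. The last claim follows. $\square$

**Example 2.2** Minimize $x_1^2+x_2^2$ subject to $x_1-x_2=\lambda$ and $x\ge0$. The primal and dual solutions are unique.

| | $x$ | $s$ | $\mathcal B$ | $\mathcal N$ | $\mathcal T$ |
|---|---|---|---|---|---|
| $\lambda<0$ | $(0,-\lambda)$ | $(-2\lambda,0)$ | $\{2\}$ | $\{1\}$ | $\emptyset$ |
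| $\lambda=0$ | $(0,0)$ | $(0,0)$ | $\emptyset$ | $\emptyset$ | $\{1,2\}$ |
| $\lambda>0$ | $(\lambda,0)$ | $(0,2\lambda)$ | $\{1\}$ | $\{2\}$ | $\emptyset$ |

Since $\phi(\lambda)=\lambda^2$, the transition-point $0$ is hidden. The proof of [3, Theorem 3.7] breaks down where it takes $(x^{-1}+x^{1})/2$ to be optimal at $0$. ■

## 3 Analysis

### 3.1 Basic properties

The exchange of two variables in Example 2.2 is typical.

**Theorem 3.1** *Let $I$ and $J$ be different curvilinearity intervals in the same piece. Then $\mathcal B_I\cap\mathcal N_J\ne\emptyset$ and $\mathcal N_I\cap\mathcal B_J\ne\emptyset$.*

**Proof:** Take $\lambda\in I$ and $\mu\in J$, and let $\kappa$ be the coefficient of $\lambda^2$ on the piece. By (1),

$$(s^\mu)^Tx^\lambda=\kappa(\lambda-\mu)^2-\|p(\lambda)-p(\mu)\|^2=(s^\lambda)^Tx^\mu .$$

If one of the two intersections is empty, then both inner products vanish. All convex combinations of the two triples are then optimal. A combination with parameter in $I\setminus\{\lambda\}$ shows that $\mathcal B_J\subseteq\mathcal B_I$ and $\mathcal N_J\subseteq\mathcal N_I$. By symmetry the two tripartitions coincide, and (F2) gives $I=J$. $\square$

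This yields a corrected form of [3, Theorem 3.7], together with an upper bound.

**Corollary 3.2** *(i) A transition-point is a knot unless, between its two neighboring intervals, some index passes from $\mathcal B$ to $\mathcal N$ and another from $\mathcal N$ to $\mathcal B$.*

*(ii) A piece contains at most $\binom{n}{\lfloor n/2\rfloor}$ curvilinearity intervals.*

**Proof:** Part (i) is immediate. For (ii), Theorem 3.1 shows that none of the sets $\mathcal B_I$ of a piece contains another. Sperner's theorem [16] gives the stated bound for such a family. $\square$

Hidden transition-points disappear when the linear term is in general position.

**Lemma 3.3** *Fix $A,Q,b$ and $\Delta b$. For almost every $c$ there is no hidden transition-point.*

**Proof:** For disjoint sets $\mathcal B,\mathcal N$, let $R$ be the convex set of pairs $(\lambda,c)$ that admit an optimal triple with these supports. If $R$ lies in a hyperplane, then for almost every $c$ it contains at most one pair $(\lambda,c)$. So it contributes no curvilinearity interval.

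Otherwise, interpolate such triples affinely from the vertices of a full-dimensional simplex in $R$. The resulting affine map $x(\lambda,c)$ is everywhere a stationary point of $f$ on $\{x: Ax=b+\lambda\Delta b,\ x_i=0\text{ for }i\notin\mathcal B\}$. Hence the optimal value on $R$ is the polynomial $\Phi(\lambda,c)=f(x(\lambda,c))$. Inside the simplex $x(\lambda,c)$ is optimal, so it equals $\nabla_c\Phi$. Thus $\Phi$ determines $\mathcal B$.

For almost every $c$, the finitely many different polynomials $\Phi$ remain different as polynomials in $\lambda$. Two intervals in one piece would then have the same set $\mathcal B$, contradicting Theorem 3.1. $\square$

### 3.2 Computing the optimal value function

In computational statements the data are rational and a bounded rational interval $I\subseteq\Lambda$ is given. To *compute* $\phi$ is to list its pieces on $I$ with their polynomials.

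The value of a rational CQP can be found exactly in polynomial time (Kozlov et al. [8]). By (F4) we can compute an integer $D$ of polynomial size that bounds the denominators of all transition-points and of the endpoints of $I$. Let $q_\lambda$ be the polynomial that represents $\phi$ immediately to the right of $\lambda$. If $\lambda$ has denominator $d$, there is no transition-point in $(\lambda,\lambda+1/(dD))$. So three evaluations give $q_\lambda$ in polynomial time.

In particular, the property of having a single piece is in coNP: it is refuted by two points of polynomial size with different polynomials $q_\lambda$. The next theorem shows that hidden transition-points can be skipped, however many there are, as long as $\phi$ never returns to a parabola it has left.

**Theorem 3.4** *If different pieces of $\phi$ on $I$ have different polynomials, then $\phi$ can be computed in output-polynomial time.*

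**Proof:** Let $[\lambda_0,\lambda_1]$ be a piece whose left endpoint is known. For $\lambda\ge\lambda_0$ we have $q_\lambda=q_{\lambda_0}$ exactly when $\lambda<\lambda_1$. Bisection encloses $\lambda_1$ in an interval shorter than $1/(2D^2)$, and continued fractions recover it. Continue from $\lambda_1$. $\square$

A differentiable function needs several knots to return to a parabola, by a familiar property of splines.

**Lemma 3.5** *Let $\psi\not\equiv0$ be differentiable and piecewise quadratic. If $\psi$ vanishes before its first knot and after its last, then it has at least four knots.*

**Proof:** Write $\psi(\lambda)=\sum_i\gamma_i\max(\lambda-\kappa_i,0)^2$, with distinct knots $\kappa_i$ and $\gamma_i\neq0$. Then $\sum_i\gamma_i(\lambda-\kappa_i)^2\equiv0$. But up to three of these squares are linearly independent. $\square$

An output-polynomial algorithm would recognize a single piece in polynomial time, since we could stop it after the time allowed for one piece. Hence the following theorem separates rank one from LP, unless P = NP.

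**Theorem 3.6** *Deciding whether $\phi$ has a single piece on $[0,1]$ is coNP-complete, even if $Q$ has rank one.*

**Proof:** Take a formula in conjunctive normal form with $k$ variables and three literals per clause. Put $\gamma=9^{-2k}/24$, and let $q$ be the least integer with $4^{-q}\le\gamma$. We define two polytopes of points $(\lambda,w,h)$ as projections.

For $K_0$, let $t_0=\lambda\in[0,1]$ and require, for $1\le j\le q$,

$$u_j-v_j=2t_{j-1}-1,\qquad t_j=u_j+v_j\le1,\qquad u_j,v_j\ge0 .$$

Put $w=2^{-q}t_q$ and $h=\sum_j4^{-j}(4t_{j-1}-1)$. Multiplying the identity $t_j^2=(2t_{j-1}-1)^2+4u_jv_j$ by $4^{-j}$ and summing gives

$$h+w^2=\lambda^2+\sum_j4^{1-j}u_jv_j .$$

So on $K_0$ we have $w^2\le\gamma$ and $h+w^2\ge\lambda^2$. For every $\lambda\in[0,1]$, the last inequality becomes an equality on taking $t_j=|2t_{j-1}-1|$.

For $K_1$, let $a\in[0,1]^k$ satisfy the linear relaxations of the clauses. For $i<j$ let $e_{ij}\in[0,1]$ satisfy $e_{ij}\ge a_i+a_j-1$. Put

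$$\lambda=\sum_i9^{-i}a_i\le\tfrac18,\qquad w=0,\qquad h=\sum_i9^{-2i}a_i+2\sum_{i<j}9^{-i-j}e_{ij}-\gamma .$$

This polytope is nonempty, since all $a_i$ may equal $1/2$. With $m_i=\min(a_i,1-a_i)$ we have $a_i-a_i^2\ge m_i/2$ and $a_ia_j-e_{ij}\le m_i$. Therefore

$$h-\lambda^2\ge\tfrac14\sum_i9^{-2i}m_i-\gamma\ \ge-\gamma .$$

If all $m_i<1/3$, then rounding $a$ satisfies the formula. So $h-\lambda^2\ge\gamma$ throughout $K_1$ if the formula is unsatisfiable. A satisfying assignment gives a point with $h-\lambda^2=-\gamma$.

Let $\phi(\lambda)$ be the minimum of $h+w^2$ over the points of $\operatorname{conv}(K_0\cup K_1)$ with first coordinate $\lambda$. Scaling the right-hand sides of the two systems by $1-\tau$ and $\tau$ describes this hull linearly (Balas [2]). So we have a CQP of polynomial size and rank one. For the combination $(1-\tau)(\lambda_0,w_0,h_0)+\tau(\lambda_1,0,h_1)$ we find

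$$\begin{aligned}h+w^2-\lambda^2&\ge\tau(1-\tau)(\lambda_0-\lambda_1)^2+\tau(h_1-\lambda_1^2)-\tau(1-\tau)w_0^2\\&\ge\tau\left[(\lambda-\lambda_1)^2+(h_1-\lambda_1^2)-\gamma\right].\end{aligned}$$

Thus $\phi(\lambda)=\lambda^2$ on $[1/2,1]$ in every case, and on all of $[0,1]$ if the formula is unsatisfiable. If it is satisfiable, then $\phi(\lambda)<\lambda^2$ somewhere, so there is more than one piece. $\square$

## 4 Application to mean–variance models

The *basic mean–variance model* is

$$\phi(\lambda)=\min_x\{\,x^TVx\ :\ e^Tx=1,\ r^Tx=\lambda,\ x\ge0\,\},$$

where $V$ is the covariance matrix, $r$ the vector of expected returns and $e$ the all-one vector. The *efficient frontier* is the part of $\phi$ to the right of its minimum.

The function $\phi$ is differentiable at every $\lambda\in\Lambda$ that differs from all $r_i$. Indeed, an optimal portfolio then holds two assets with different returns. Their dual equations determine $y$ by (F1), and (F3) applies.

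### 4.1 Many transition-points on one parabola

A *network* with $\ell$ nodes is a list of affine functions

$$z_j=z_j(\lambda,u_1,v_1,\dots,u_{j-1},v_{j-1}),\qquad 1\le j\le\ell,$$

whose coefficients are integers of absolute value at most $M$, where $M\ge1$. Its *run* at $\lambda$ is obtained by successively setting $u_j=\max(z_j,0)$ and $v_j=\max(-z_j,0)$. Fix a rational $\varepsilon\in(0,1]$ and put

$$n=2\ell+2,\qquad\theta=\frac{\varepsilon}{8n^2M},\qquad\eta=\frac{\varepsilon}{6n},$$

$$F=\sum_{j=1}^{\ell}\theta^{2j}\left[(u_j-v_j-z_j)^2+2u_jv_j\right]. \tag{3}$$

For $u,v\ge0$ we have $F\ge0$, with equality exactly at the run.

Let $X$ be the vector of the scaled variables $\bar u_j=\theta^ju_j$ and $\bar v_j=\theta^jv_j$. Multiply the constant terms of all $z_j$ by a new variable $\tau$, so that $F$ becomes a quadratic form in $W=(\tau,\lambda,X)$. We take $n$ assets with returns $r=(-1,1,\dots,1)$ and write a portfolio as $x=(x_1,x_2,\eta X)$. Define $V$ by

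$$x^TVx=\tau^2+\lambda^2+F,\qquad\text{where }\tau=e^Tx,\ \lambda=r^Tx .$$

We call this the *full model*. Deleting the asset that corresponds to $u_\ell$ gives the *reduced model*. Both are constructed in polynomial time.

**Lemma 4.1** *In both models $V$ is positive definite, correlations between different assets are at most $\varepsilon$ in absolute value, and $\phi(\lambda)\ge1+\lambda^2$ on $\Lambda=[-1,1]$. For $0\le\lambda\le1$,*

$$\phi(\lambda)=1+\lambda^2+\min_{X\ge0}F,$$

*where $u_\ell=0$ in the reduced model. For $0\le\lambda<1$ the first two assets are held, and the dual slacks of the others are the entries of $\eta^{-1}\nabla_XF$.*

**Proof:** The linear form $\zeta_j=\theta^jz_j$ in $W$ has coefficients at most $M\theta$ in absolute value. We have

$$x^TVx=\|W\|^2+\sum_j\left(\zeta_j^2-2\zeta_j(\bar u_j-\bar v_j)\right)=:\|W\|^2+W^TEW .$$

Since $|\zeta_j|\le M\theta\sqrt n\,\|W\|$, it follows that $\|E\|\le2n^2M\theta=\varepsilon/4$. The map $x\mapsto W$ is invertible, so $V$ is positive definite.

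The single assets correspond to the vectors $(1,-1,0)$, $(1,1,0)$ and $(1,1,e_i/\eta)$, with $e_i$ a unit vector. Their Euclidean cosines lie in $[0,\sqrt2\eta]$. Hence the correlations are at most $(\sqrt2\eta+\varepsilon/4)/(3/4)\le\varepsilon$ in absolute value.

The bound on $\phi$ follows from $F\ge0$. Now let $0\le\lambda\le1$, and let $X\ge0$ minimize $F$. Comparison with $X=0$ gives $\frac34\|W\|^2\le\frac52$, so $\|X\|\le2$ and $\eta e^TX\le1/3$. The constraints force

$$x_1=(1-\lambda)/2\ge0,\qquad x_2=(1+\lambda)/2-\eta e^TX>0 .$$

So this portfolio is feasible, and therefore optimal. For $\lambda<1$ we have $s_1=s_2=0$, and the dual equations give the remaining slacks. $\square$

The *tent network* with $k$ nodes is given by

$$t_0=\lambda,\qquad z_j=2t_{j-1}-1,\qquad t_j=u_j+v_j .$$

In its run at $\lambda\in[0,1]$, the number $t_j=|z_j|$ is $2^j$ times the distance from $\lambda$ to the odd multiples of $2^{-j}$. The multiples of $2^{-k}$ cut $[0,1]$ into $2^k$ open *cells*, and the signs of $z_1,\dots,z_k$ are constant on each. Given these signs, $\lambda$ is an affine function of $t_k\in[0,1]$ with slope $\pm2^{-k}$. So the cells correspond one-to-one to the sign vectors, which we read as binary strings.

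**Theorem 4.2** *For every even $n\ge4$ and every $\varepsilon>0$ there is a basic mean–variance model with $n$ assets, positive definite $V$ and correlations at most $\varepsilon$ in absolute value, whose efficient frontier is the single parabola $1+\lambda^2$, $0\le\lambda\le1$, and contains $2^{n/2-1}-1$ hidden transition-points in its interior.*

**Proof:** Take the full model of the tent network with $k=n/2-1$ nodes. By Lemma 4.1 the frontier is as stated, and the optimal portfolio is given by the run. At the run all squares in (3) vanish, so

$$\partial F/\partial\bar u_j=2\bar v_j,\qquad\partial F/\partial\bar v_j=2\bar u_j . \tag{4}$$

Hence the tripartition and the signs of the $z_j$ determine each other. The transition-points in $(0,1)$ are thus the multiples of $2^{-k}$. $\square$

This is also the frontier of two uncorrelated assets with variance $2$ and returns $\pm1$.

### 4.2 Computing the efficient frontier

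Let $C$ be a Boolean circuit of AND and NOT gates with $k$ inputs. We call a cell *satisfying* if $C$ accepts its string. The next lemma makes the frontier leave the parabola in exactly these cells.

**Lemma 4.3** *From $C$ and $\varepsilon$ one can construct in polynomial time a reduced model with the following properties. On $[0,1]$ we have $\phi(\lambda)>1+\lambda^2$ in the open middle halves of the satisfying cells, and $\phi(\lambda)=1+\lambda^2$ elsewhere. If there are $N$ satisfying cells, then the efficient frontier has exactly $4N+1$ pieces.*

**Proof:** Start with the tent network with $k+1$ nodes. For each $i\le k$ add two nodes with functions $2^{k+2}z_i+1$ and $2^{k+2}z_i$. The difference of their $u$-variables represents input $i$. Represent NOT $a$ by $1-a$. Represent $a$ AND $a'$ by the $u$-variable of a new node with function $2a+2a'-3$. Let $o$ represent the output, and add a last node with

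$$z_\ell=2o-1-2t_{k+1}.$$

We can take $M=2^{k+3}$.

In every run, all represented values lie in $[0,1]$. So $z_\ell>0$ requires $t_{k+1}<1/2$, which means that $\lambda$ is in the open middle half of a cell. There $|z_i|\ge2^{-k-1}$ for $i\le k$. The inputs are therefore exactly the bits of the cell, and $o$ is the value of $C$. Thus $z_\ell>0$ precisely in the open middle halves of the satisfying cells. In the reduced model $F$ can vanish if and only if the run has $u_\ell=0$. This proves the first claim.

Now fix the open middle half $J$ of a satisfying cell. On $J$, every $z_j$ with $j\ne k+1,\ell$ has constant sign in the run and absolute value at least $2^{-k-1}$. Also $0<z_\ell\le1$. Write

$$F=F_0(Y)+(\bar v_\ell+\zeta_\ell(Y))^2,$$

where $Y$ collects the scaled variables of the first $\ell-1$ nodes. By the estimate in Lemma 4.1, the Hessian of $F_0$ has its eigenvalues in $[\frac32,\frac52]$. For $\lambda\in J$, let $Y^0$ belong to the run and $Y^*$ to the minimizer of $F$. We determine the possible supports of the minimizer.

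First, $\zeta_\ell(Y^*)>0$, and hence $\bar v_\ell=0$. Otherwise the last square and its gradient would vanish at the minimizer. Then $Y^*$ would minimize $F_0$ and equal $Y^0$, although $\zeta_\ell(Y^0)>0$.

Next, comparison with $Y^0$ gives

$$\tfrac34\|Y^*-Y^0\|^2+\zeta_\ell(Y^*)^2\le\min F\le\theta^{2\ell}.$$

So $\|Y^*-Y^0\|\le2\theta^\ell$. As $\|\nabla\zeta_\ell\|\le1/2$, the gradient $\nabla_YF$ at the minimizer differs from $\nabla F_0(Y^0)$ by at most $6\theta^\ell$. Consider a node $j\neq k+1,\ell$. In $Y^0$ one of its variables is at least $\theta^{\ell-1}2^{-k-1}>6\theta^\ell$. By (4), the partial derivative of $F_0$ with respect to the other variable is twice as large as the first variable. Consequently the first variable is positive in $Y^*$ and the second is zero.

Finally, $\bar u_{k+1}$ and $\bar v_{k+1}$ cannot both vanish in $Y^*$. Raising both from zero by $t$ would add $2t^2$ to $F_0$ and lower the positive number $\zeta_\ell$ at a linear rate.

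So at most three supports occur on $J$. Optimal triples with the same primal support are complementary to each other, and their convex combinations are optimal. Each support therefore occurs on an interval where $\phi$ is quadratic. It follows that the closure of $J$ contains at most four knots. Since $\phi$ is differentiable on $(-1,1)$, Lemma 3.5 applies to $\phi-1-\lambda^2$ near $J$ and shows that there are exactly four. $\square$

**Theorem 4.4** *For the basic mean–variance model with rational data the following hold.*

*(i) Efficient frontiers with at most four pieces can be computed in polynomial time.*

*(ii) Unless NP = RP, efficient frontiers with at most five pieces cannot be computed in polynomial time.*

*(iii) Deciding whether the efficient frontier is a single parabola is coNP-complete. Hence there is no output-polynomial algorithm unless P = NP.*

*For every fixed $\varepsilon>0$, statements (ii) and (iii) remain true for positive definite $V$ with correlations at most $\varepsilon$ in absolute value.*

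**Proof:** (i) The endpoints of the frontier can be found in polynomial time. Cut the interval between them at the returns $r_i$. Inside each part $\phi$ is differentiable. By Lemma 3.5, two pieces of a part with the same polynomial would have at least three pieces between them, making five in all. So Theorem 3.4 applies to each part, and we merge the results.

(ii) Valiant and Vazirani [17] proved that NP = RP if satisfiability can be decided in polynomial time for formulas with at most one satisfying assignment. For these, Lemma 4.3 gives five pieces or one, according as the formula is satisfiable or not.

(iii) Membership in coNP was noted in Section 3.2. The frontier of Lemma 4.3 has one piece exactly when $C$ is unsatisfiable.

The final statement follows from Lemma 4.1. $\square$

### 4.3 Reformulations

One might hope to remove the hidden transition-points by choosing another problem with the same optimal value function. Within the basic mean–variance model this can be impossible.

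**Example 4.5** Let $r=(-1,0,1,2)$ and $V=R^TR$, where

$$R=\begin{pmatrix}1&1&1&3\\2&0&2&6\end{pmatrix}.$$

For a feasible portfolio, the two entries of $Rx$ are at least $\max(1,2\lambda-1)$ and $\max(2|\lambda|,4\lambda-2)$. Mixing two assets with consecutive returns attains both bounds. So

$$\phi(\lambda)=1+4\lambda^2\ \text{ on }[-1,1],\qquad\phi(\lambda)=5(2\lambda-1)^2\ \text{ on }[1,2].$$

Suppose that a basic model, with any number of assets, has this function on $[-1,2]$ and no hidden transition-point in $(-1,2)$. In such a model $\|p(\lambda)\|^2=\phi(\lambda)$. Lemma 2.1 gives $\|p(1)-p(-1)\|^2=16$ and $\|p(2)-p(1)\|^2=20$. Hence $p(1)^Tp(-1)=-3$ and $p(2)=3p(1)$, so that $\|p(2)-p(-1)\|^2=68$. But (2), with $\lambda=2$ and $\mu\downarrow-1$, bounds this number by $45-5+24=64$. ■

If arbitrary CQP problems are allowed, hidden transition-points can be avoided by using a separate bounded variable for each piece. That formulation may be exponentially larger than the original. We show that a superpolynomial increase is unavoidable unless NP ⊆ P/poly.

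Encode a 3-SAT formula on $k$ variables by the string $\omega\in\{0,1\}^{(2k)^3}$ that indicates its clauses. Let $C_k(\omega,a)$ test whether the assignment $a$ satisfies $\omega$, with the bits of $\omega$ as the first inputs. Let $\phi_k$ be the frontier given by Lemma 4.3 for $C_k$ and $\varepsilon=1$. Its model has $O(k^3)$ assets.

**Theorem 4.6** *Suppose that a problem $(\mathrm{QP}_\lambda)$ with $n$ variables and arbitrary real data has optimal value function $\phi_k$ on $[0,1]$, and has at most $H$ hidden transition-points inside each piece of $\phi_k$. Then 3-SAT on $k$ variables has a Boolean circuit of size polynomial in $k$, $n$ and $H$. In particular, $n$ and $H$ cannot both be polynomially bounded in $k$ unless NP ⊆ P/poly.*

**Proof:** Put $P(\lambda)=1+\lambda^2$, and let $G$ be the set of endpoints of cells in $(0,1)$. Near each point of $G$ we have $\phi_k=P$. At the midpoint of a satisfying cell, $\phi_k-P$ is a positive rational of size polynomial in $k$. So it is at least some $\gamma=2^{-\mathrm{poly}(k)}$ that depends only on $k$. From here on, all solutions refer to the given problem with real data.

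*A test for intervals.* For $\lambda,\mu\in G$, identity (1) gives

$$S(\lambda,\mu):=(\lambda-\mu)^2-\|p(\lambda)-p(\mu)\|^2=(s^\mu)^Tx^\lambda\in[0,1]. \tag{5}$$

If no transition-point lies strictly between $\lambda$ and $\mu$, then $S(\lambda,\mu)=0$ by Lemma 2.1. On the other hand,

$$f\big((1-t)x^\lambda+tx^\mu\big)=P\big((1-t)\lambda+t\mu\big)+t(1-t)S(\lambda,\mu).$$

So $S(\lambda,\mu)\ge4\gamma$ if a satisfying cell lies between $\lambda$ and $\mu$.

*Rounding the data.* We show that $S$ can be approximated within $\gamma$ in polynomial time, given an advice string of length polynomial in $k$ and $n$. Let $m_j=\max_{\lambda\in G}x^\lambda_j$. Let $\xi^\lambda$ have the entries $x_j^\lambda/m_j\in[0,1]$, for those $j$ with $m_j>0$. By (5), $m_js_j^\mu\le1$ for all $\mu\in G$.

The vectors $(1,\lambda,x^\lambda)$ with $\lambda\in G$ span a space of dimension $d\le n+2$. Choose among them a basis of maximal volume, with parameters $\lambda_1,\dots,\lambda_d$. By Cramer's rule, each of the vectors has coordinates in $[-1,1]$ with respect to this basis. Put $p_i=p(\lambda_i)-p(\lambda_1)$. These vectors have norm at most $1$, and after an isometry we may regard them as elements of $\mathbb R^d$.

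Given $\lambda\in G$, consider the vectors $\alpha$ with

$$\alpha\in[-1,1]^d,\qquad\sum_i\alpha_i=1,\qquad\sum_i\alpha_i\lambda_i=\lambda . \tag{6}$$

For these, $x(\alpha)=\sum_i\alpha_ix^{\lambda_i}$ satisfies $Ax(\alpha)=b+\lambda\Delta b$. Expanding $f$ around $x^{\lambda_1}$ gives

$$f(x(\alpha))=\sum_i\alpha_i\big(P(\lambda_i)-\|p_i\|^2\big)+\Big\|\sum_i\alpha_ip_i\Big\|^2. \tag{7}$$

The advice consists of the $\lambda_i$, together with vectors $\tilde\xi_i$ and $\tilde p_i$ obtained by rounding the entries of $\xi^{\lambda_i}$ and $p_i$ to multiples of a small dyadic number $\delta$. Minimize (7), with $\tilde p_i$ in place of $p_i$, subject to (6) and $\sum_i\alpha_i\tilde\xi_i\ge-d\delta e$. This is a rational CQP. Let $\alpha^*$ solve it.

The coordinate vector of $(1,\lambda,x^\lambda)$ is feasible, and rounding changes (7) by at most $n^{O(1)}\delta$. Therefore

$$f(x(\alpha^*))\le P(\lambda)+n^{O(1)}\delta .$$

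Moreover $x_j(\alpha^*)\ge-2d\delta m_j$ for all $j$, so $(s^\lambda)^Tx(\alpha^*)\ge-2nd\delta$. Now (1) with $\mu=\lambda$ yields $\|Lx(\alpha^*)-p(\lambda)\|^2\le n^{O(1)}\delta$. Thus $\sum_i\alpha_i^*\tilde p_i$ approximates $p(\lambda)-p(\lambda_1)$ within $n^{O(1)}\sqrt\delta$. A choice with $\log(1/\delta)=\mathrm{poly}(k)+O(\log n)$ gives $S$ within $\gamma$.

*Deciding satisfiability.* The cells whose strings begin with $\omega$ fill a dyadic interval $I_\omega$, which is computable from $\omega$ in polynomial time. For the two formulas whose intervals touch $0$ or $1$, we store the answers in the advice. Otherwise, call a dyadic subinterval of $I_\omega$ *marked* if the computed value of $S$ at its endpoints is at least $2\gamma$. An interval containing a satisfying cell is marked, and a marked interval has a transition-point in its interior.

Starting from $I_\omega$, discard the unmarked intervals and bisect the marked ones, level by level, until the cells are reached after $k$ steps. If $\omega$ is unsatisfiable, then $I_\omega$ lies in one piece, so at most $H$ intervals are marked at each level. If more than $H$ are marked at some level, we may therefore answer that $\omega$ is satisfiable. If this never happens, at most $H$ cells remain. They include all satisfying cells of $I_\omega$, and we test their assignments directly.

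The running time and the length of the advice are polynomial in $k$, $n$ and $H$, which gives the required circuit. $\square$

## 5 Concluding remarks

In LP the optimal value function and the sequence of optimal partitions are equally hard to list. In CQP the tripartitions can be listed in output-polynomial time, but the function cannot unless P = NP. The obstacle is that the function may leave a parabola and return to it at any of exponentially many places.

Our hardness results concern exact computation. The deviations from the parabola in Lemma 4.3 are exponentially small, and the models are special: all assets but one have the same expected return.

Two questions remain open. We have not determined the growth rate of the largest number of hidden transition-points in one piece; Corollary 3.2 and Theorem 4.2 place its base between $\sqrt2$ and $2$. We also do not know whether the superpolynomial lower bound of Theorem 4.6 holds without a complexity assumption.
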